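# Exact Least Squares over Sparse Symmetric Sets: A $\delta^2s$ Law for Restricted Isometries with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over the $s$-sparse points of a symmetric convex set $C\subseteq\mathbb R^n$, which for $C=\mathbb R^n$ is best subset selection. The design is any fixed matrix with unit columns whose restricted isometry constant of order $2s$ is at most $\delta$, where $s^{-1/2}\le\delta<1$. The response comes from an arbitrary feasible signal and Gaussian noise of any positive level. We prove that, for large $n$ and with probability at least $1-1/n$, every full-coordinatewise point lies within $\delta^2s\log^{14}n$ support exchanges of every global minimizer. For $\delta\le1/8$, a polynomial local phase followed by $\exp(2\delta^2s\log^{15}n)$ convex subproblems therefore finds an exact global minimizer with high probability. This is quasi-polynomial when $\delta=s^{-1/2}$. No minimum signal strength, relaxed sparsity, or randomness in the design or support is needed. For zero-coordinatewise points, the corresponding radius is $\delta s\log^{14}n$. Examples on a capped simplex show that both radii are optimal up to logarithmic factors.

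**Keywords.** Cardinality-constrained optimization, best subset selection, coordinatewise stationarity, restricted isometry, global complexity.

## 1. Introduction

Practical algorithms for sparse learning exchange indices in and out of a support until no tested exchange helps. Kimiaei, Shabani and Breuß [1] enrich this process with a reservoir of feasible points and randomized support exploration. Under their assumptions, its full-support accumulation points are zero-coordinatewise (ZCW) stationary. In their experiments, different solvers reach supports that overlap substantially but have different objective values. Their analysis gives no global complexity bound.

This leaves two questions. How far can a stationary support be from a globally optimal one? How large must a reservoir of supports be to contain the optimum? For least squares with a restricted isometry design and Gaussian noise, we answer the first question up to logarithmic factors and deduce a bound for the second.

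### 1.1. Problem Formulation

For $A\in\mathbb R^{m\times n}$ and $2\le s<n$, consider
$$
\min_{x\in\Omega}\ f(x):=\tfrac12\|Ax-b\|^2,\qquad \Omega:=\{x\in C:\|x\|_0\le s\}. \tag{1}
$$
The set $C$ is closed, convex, and symmetric in one of the two senses of Subsection 2.1. Examples are $\mathbb R^n$, the nonnegative orthant, the simplex, centered boxes, and $\ell_p$ balls. Put $g:=\nabla f$, $E:=A^\top A-I$, and $\delta_{2s}:=\max_{|S|\le2s}\|E_{SS}\|$.

**Assumption 1 (Design).** The matrix $A$ is deterministic with unit columns, and $\max\{\delta_{2s},s^{-1/2}\}\le\delta<1$.

**Assumption 2 (Response).** We have $b=Ax^*+\sigma\xi$, where $x^*\in\Omega$ and $\sigma>0$ are arbitrary and fixed, and $\xi\sim N(0,I_m)$.

**Supports.** A *support* is any set $T\subseteq[n]$ with $|T|=s$. The *distance* between supports is $|T\setminus T'|$. We write $C_T:=\{x\in C:\operatorname{supp}x\subseteq T\}$. A *subproblem* is the strongly convex problem of minimizing $f$ over one $C_T$. Its solution is denoted by $x^T$.

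### 1.2. Related Works

#### 1.2.1. Stationarity and Relaxed Sparsity

The coordinatewise optimality conditions are due to Beck and Eldar [2] and, for symmetric sets, to Beck and Hallak [3]. Swap searches based on such conditions work well in practice [1, 4]. Global objective guarantees are known when the output may have more nonzeros than its competitor [5, 6, 7], and conditional hardness results limit how small this relaxation can be [8]. Those guarantees do not solve (1) at the prescribed sparsity.

#### 1.2.2. Exact Methods and Probabilistic Analysis

Mixed-integer methods solve best subset selection exactly, with exponential worst-case cost [9]. The closest guarantees for local search are those of Gamarnik and Zadik [10] and Zhu et al. [11]. They assume that every nonzero signal entry is large relative to the noise, so that the true support can be identified. Without this assumption, the optimal support is decided by many near ties and need not be the true one.

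Bounding near ties is central to the probabilistic analysis of integer programs [12, 13], where the objective is linear. For standard random designs our exponent becomes $s^2/m$, up to logarithms. The same exponent occurs in the different problem of certifying restricted isometry [14].

### 1.3. Our Contribution

The following results hold under Assumptions 1 and 2, for large $n$ and with high probability.

**(i) Localization.** All full-coordinatewise (full-CW) points lie within $\delta^2s\log^{14}n$ exchanges of every global minimizer. All ZCW points lie within $\delta s\log^{14}n$ exchanges (Theorem 1 and Corollary 1).

**(ii) Exact Global Optimization.** If $\delta_{2s}\le1/8$, a polynomial number of subproblems produces a support whose neighborhood of radius $\delta^2s\log^{14}n$ contains an optimal support. Searching this reservoir solves (1) exactly (Theorem 2).

**(iii) Sharpness.** On a capped simplex, with $\delta\le1/10$ and $\delta^2s\ge\log^3n$, there are designs for which distances of order $\delta^2s$ and $\delta s$ occur (Theorem 3). Testing all exchanges instead of the single ZCW exchange thus squares the worst-case fraction of misplaced indices, up to logarithms.

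**Technique.** An index can change status only if its score is near a threshold and other changes push it across. We show that the scores of all stationary points behave like independent Gaussians, up to a factor $\exp(\delta^2s\operatorname{polylog}n)$ in probability. We then show that independent scores cannot sustain a large self-supporting set of changes.

The first step adapts Ramer's nonlinear Gaussian change of variables [15] to a discontinuous map, in the spirit of the counting of metastable states in spin glasses [16]. The second combines Maurey's sampling argument (see [18]) with an expansion modeled on the live-edge description of threshold cascades [17].

**Scope.** The radius $\delta^2s\log^{14}n$ is informative only for $\delta<\log^{-7}n$, and the logarithmic powers are not optimized. The algorithm gives no certificate of optimality. Sharpness concerns the radii, not the running time of arbitrary algorithms.

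## 2. Preliminaries

### 2.1. Symmetric Sets and Scores

Following [3], $C$ is *type-2 symmetric* if it is invariant under permutations and sign changes. It is *nonnegative type-1 symmetric* if it is permutation invariant and lies in $\mathbb R^n_+$. In the first case, let $\varsigma(t)$ be the sign of $t$, with $\varsigma(0)=1$. In the second, let $\varsigma\equiv1$. Put $\mathbf p(t):=\varsigma(t)t$.

Given $y\in\mathbb R^n$ and a support $T$, let $x=\operatorname{proj}_T(y)$ be the projection of $y$ onto $C_T$. The *scores* are $P_i:=\mathbf p(y_i)$. The *pattern* $\chi$ equals $\varsigma(y_i)$ on $T$ and zero elsewhere. Let $q\in T$ have least score, and put
$$
\theta:=\min_{i\in T}|x_i|,\qquad \nu:=\max_{j\notin T}P_j-P_q .
$$
Primes denote the same quantities for a second pair $(y',T')$. In that situation we fix a matching of the indices $i\in T\setminus T'$ with the indices $j\in T'\setminus T$.

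The first lemma collects the consequences of symmetry. Part (c) separates the jumps of the projection from its continuous motion.

**Lemma 1.** *Let $x=\operatorname{proj}_T(y)$ and $k=|T\setminus T'|$.*

*(a) We have $x_i=\chi_i|x_i|$, and $|x_i|\le|y_i|$ in the type-2 case. There is a nondecreasing 1-Lipschitz function $\psi:\mathbb R\to[\theta,\infty)$ with $|x_i|=\psi(P_i)$ on $T$. In particular, $|x_q|=\theta$.*

*(b) Every $x'\in C_{T'}$ satisfies $\langle y-x,x'-x\rangle\le(\theta+\nu)_+\sqrt k\,\|x'_{T'\setminus T}\|$.*

*(c) Let $x'=\operatorname{proj}_{T'}(y')$, and let $d$ equal $\chi'-\chi$ on $T\triangle T'$ and zero elsewhere. For every $\vartheta\in\mathbb R$,*
$$
\|x'-x-\vartheta d\|\le\|(y'-y)_{T\cap T'}\|+\|(P'_j-P_i)_{(i,j)}\|+2\|(|x_i|-\vartheta)_{i\in T\setminus T'}\|.
$$

*Proof.* (a) If a signed permutation $\Pi$ preserves $C_T$, firm nonexpansiveness gives $\|\Pi x-x\|^2\le\langle\Pi x-x,\Pi y-y\rangle$. In the type-2 case, a sign change yields $x_i^2\le x_iy_i$. In both cases, a suitably signed transposition of $i,l\in T$ yields
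$$
(|x_i|-|x_l|)^2\le(|x_i|-|x_l|)(P_i-P_l).
$$
Take for $\psi$ the piecewise linear interpolant, extended by constants.

(b) Move each entry $x'_j$ to its matched position $i$, with sign $\chi_i$. The result $x''$ lies in $C_T$, so $\langle y-x,x''-x\rangle\le0$. By (a), $P_i-|x_i|\ge P_q-\theta$. Hence
$$
\langle y-x,x'-x''\rangle\le\sum_{(i,j)}|x'_j|\,(P_j-P_i+|x_i|)\le(\theta+\nu)\sum_j|x_j'| .
$$
Apply the Cauchy–Schwarz inequality.

(c) Let $\Pi$ exchange each matched pair with sign $\chi_i\chi'_j$. Then $\Pi x'=\operatorname{proj}_T(\Pi y')$. Thus $r:=\Pi x'-x$ has norm at most $\|(\Pi y'-y)_T\|$, which is bounded by the first two terms on the right. The vector $x'-x-\vartheta d$ equals $r$ on $T\cap T'$. At a matched pair, its entries have magnitudes $\big||x_i|-\vartheta\big|$ and at most $|r_i|+\big||x_i|-\vartheta\big|$. ∎

### 2.2. Stationarity and Stable Supports

With a support $T$ we associate $x=x^T$ and
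$$
y:=x-g(x)=A^\top b-Ex .
$$
Optimality gives $x=\operatorname{proj}_T(y)$, so the preceding notation applies. For $i\in T$ and $j\notin T$, the swapped point $z=x-x_ie_i+\varsigma(y_j)|x_i|e_j$ is feasible. Since $E$ has zero diagonal,
$$
f(z)-f(x)=|x_i|(P_i-P_j)-\varsigma(y_i)\varsigma(y_j)E_{ij}x_i^2. \tag{2}
$$
We call $T$ **$\beta$-stable** if
$$
P_j-P_i\le(|E_{ij}|+\beta)|x_i|\qquad\text{for all } i\in T,\ j\notin T. \tag{3}
$$

We recall the conditions of [3] for convex $f$. A point $x$ is *basic feasible* if $x=x^T$ for every support $T\supseteq\operatorname{supp}x$. Such a point is *full-CW* if, for every $i\in\operatorname{supp}x$ and $j\notin\operatorname{supp}x$, reoptimizing over a prescribed support containing $(\operatorname{supp}x\setminus\{i\})\cup\{j\}$ does not lower $f$.

The *ZCW* condition tests only one pair. Here $i$ has least magnitude, with ties broken by least $\mathbf p(-g_i)$, and $j$ has largest $\mathbf p(-g_j)$. By Lemma 1(a), these are a nonzero coordinate of least score and a zero coordinate of largest score.

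The *natural support* of $x$ is $\operatorname{supp}x$, completed if necessary by the zero coordinates of largest score. Distances between points refer to natural supports.

**Lemma 2.** *Under Assumption 1, the natural support of a global minimizer or a full-CW point is $0$-stable. That of a ZCW point is $\delta$-stable.*

*Proof.* If $x_i=0$, then (3) follows from the choice of support. Otherwise, the first claim follows from (2). For a ZCW point with tested pair $(i^*,j^*)$, (2) gives $P_j-P_i\le P_{j^*}-P_{i^*}\le\delta|x_{i^*}|\le\delta|x_i|$. ∎

## 3. Our Reservoir Method

The method first finds a stable support and then searches the supports near it. The projected-gradient step handles iterates whose smallest entry is too small for a swap to make progress. Neither $\sigma$ nor $x^*$ is an input.

**Algorithm 1 (Stabilized reservoir search).**

- **S0.** Choose any support $T$ and compute $x^0=x^T$.
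- **S1.** While $T$ is not $(1/s)$-stable, take one of the following steps and recompute $x=x^T$.
  - **S1a.** If $\nu\le\theta$, exchange a pair that violates (3) with $\beta=1/s$.
  - **S1b.** If $\nu>\theta$, replace $T$ by the indices of the $s$ largest entries of $\mathbf p(x-\frac45g(x))$.
- **S2.** Let the reservoir consist of all supports within distance $K:=\delta^2s\log^{14}n$ of $T$. Return the best $x^{T'}$ over the reservoir.

## 4. Localization, Rates, and Complexity

### 4.1. Localization Analysis

Lemmas 3 and 4 provide the Gaussian estimates. Lemmas 5 and 6 describe each relevant stable support by a discrete label. Proposition 1 transfers probability bounds from independent scores to supports with a given label, and Lemma 7 supplies the main such bound. Theorem 1 combines them.

#### 4.1.1. Setting and Conventions

Assumptions 1 and 2 hold throughout. Rescaling $C$, $x^*$ and $b$, we take $\sigma=1$. Fix a support $T^*\supseteq\operatorname{supp}x^*$, and set
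$$
\ell=\log n,\quad u=\delta^2s\ge1,\quad K=u\ell^{14},\quad\varepsilon=\ell^{-1/2},\quad\iota=n^{-4}.
$$
Distances never exceed $s$, so we may assume $K\le s$. Then $\delta\le\ell^{-7}$ and $s\ge\ell^{14}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $n$ exceeds a large absolute constant. In this subsection, *stable* means $\delta^2$-stable.

Splitting index sets into blocks of size at most $s$ gives
$$
\|E_{SS'}\|\le\delta\sqrt{\lceil|S|/s\rceil\,\lceil|S'|/s\rceil}. \tag{4}
$$

#### 4.1.2. Probabilistic Framework

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. The next lemma bounds how much a discontinuous shift can enlarge a set. The zero diagonal makes the cost quadratic in $\|M\|$.

**Lemma 3 (Change of variables).** *Let $F(\omega)=\omega+v(\omega)+M\phi(\omega)$. Suppose that $v$ is $L$-Lipschitz, $M$ has zero diagonal, and each $\phi_j$ is a step function of $\omega_j$ alone. Let $\|v\|\le R$ and $\|\phi\|\le R'$ everywhere. If $p>2$ and $pL\le1/2$, then every Borel set $B$ satisfies*
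$$
\gamma(F(B))\le\gamma(B)^{1-2/p}\exp\!\big(p\,(R^2/2+2NL^2+8\|M\|^2R'^2)\big).
$$

*Proof.* The map $F$ is bi-Lipschitz on each of the finitely many cells where $\phi$ is constant. Changing variables on each cell gives $\gamma(F(B))\le\mathbb E[\mathbf 1_BY_1Y_2]$, where
$$
Y_1=e^{-\langle\omega,v\rangle}\det(I+\nabla v),\qquad Y_2=e^{-\langle\omega,M\phi\rangle}.
$$

For $\|J\|\le1/2$, the logarithmic series gives $|\log\det(I+J)-\operatorname{tr}J|\le\|J\|_F^2$. Therefore $\det(I+\nabla v)^p\le e^{2p^2NL^2}\det(I+p\nabla v)$. Since $\omega\mapsto\omega+pv(\omega)$ is a bi-Lipschitz bijection,
$$
\mathbb E\big[e^{-p\langle\omega,v\rangle-p^2\|v\|^2/2}\det(I+p\nabla v)\big]=1 .
$$
Thus $\mathbb EY_1^p\le\exp(p^2R^2/2+2p^2NL^2)$.

For $Y_2$ we use the standard decoupling argument [18]. If $Z$ is a uniformly random subset of $[N]$, then
$$
\langle\omega,M\phi\rangle=4\,\mathbb E_Z\sum_{i\in Z,\,j\notin Z}M_{ij}\omega_i\phi_j(\omega_j).
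$$
Apply Jensen's inequality and integrate $\omega_Z$ first. This gives $\mathbb EY_2^p\le\exp(8p^2\|M\|^2R'^2)$. Hölder's inequality completes the proof. ∎

The vector $A^\top\xi$ may be degenerate, so Lemma 3 will be applied on a smaller set of coordinates. To select that set, split the noise as $\xi=\xi_0+\zeta/\ell$, where $\xi_0\sim N(0,(1-\ell^{-2})I)$ and $\zeta\sim N(0,I)$ are independent. With $\bar y:=x^*+A^\top\xi_0$, every support satisfies
$$
y=\bar y+A^\top\zeta/\ell-E(x-x^*). \tag{5}
$$
Let $\mathcal N(t):=\#\{i\notin T^*:\mathbf p(\bar y_i)\ge t\}$.

**Lemma 4 (Good event).** *There is an event $\mathcal G$ of probability at least $1-n^{-2}$ on which $\|A^\top\xi_0\|_\infty,\|A^\top\zeta\|_\infty\le3\sqrt\ell$ and*
$$
\mathcal N(t-25\varepsilon)\lesssim\ell\,(\mathcal N(t)+1)\qquad\text{for all }|t|\le5\sqrt\ell. \tag{6}
$$

*Proof.* The first two bounds follow from Gaussian tails. Let $\bar\Phi$ be the standard normal tail and $n'=n-s$. For $|t|\lesssim\sqrt\ell$, a shift of $t$ by $O(\varepsilon)$ changes $\bar\Phi(t)$ by a bounded factor. Fix $t\in\varepsilon\mathbb Z$ with $|t|\le6\sqrt\ell$.

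For an upper bound, put $r=\lceil5\ell\rceil$. The joint density of any $r$ coordinates of $A^\top\xi_0$ is at most $2^r$ times that of independent $N(0,1+\delta)$ variables. Hence the $r$th factorial moment of $\mathcal N(t)$ is at most $(O(n'\bar\Phi(t)))^r$. By Markov's inequality, $\mathcal N(t)\lesssim n'\bar\Phi(t)+\ell$ except with probability $n^{-5}$.

For a lower bound, form as many disjoint blocks of size $\lceil5\ell/\bar\Phi(t+\varepsilon)\rceil$ as possible outside $T^*$. All correlations are at most $\delta$. Slepian's inequality [18] states that raising the correlations of a centered Gaussian vector, with variances fixed, can only raise the probability that its maximum is below $t$. We may therefore compare each block with
$$
\sqrt{1-\ell^{-2}}\,\big(\sqrt{1-\delta}\,\omega_i+\sqrt\delta\,\omega_0\big),
$$
where the $\omega_i$ are independent standard normals. Except with probability $O(n^{-5})$, some $\omega_i\ge t+\varepsilon$ and $|\omega_0|\le4\sqrt\ell$. The maximum is then at least $t$. A union bound over blocks gives $\mathcal N(t)+1\gtrsim n'\bar\Phi(t)/\ell$.

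A union bound over the $O(\ell)$ values of $t$, followed by monotonicity, proves (6). ∎

#### 4.1.3. Structural Properties of Stable Supports

For a stable support, let $\lambda$ be the $s$th largest of all $n$ scores. Condition (3) gives $\nu\le2\delta\theta$, and therefore
$$
P_q\le\lambda\le P_q+2\delta\theta,\qquad P_j\le P_q+2\delta\theta\quad(j\notin T). \tag{7}
$$
Call $i$ an *outlier* if $|y_i-\bar y_i|>4\varepsilon$. Call a stable support *critical* if $\delta\theta\le\ell^{-6}$ and $|\lambda|\le4\sqrt\ell$. Only critical supports can be far apart.

**Lemma 5.** *On $\mathcal G$, the following hold.*

*(a) Every stable support has $\|x-x^*\|^2\lesssim s\ell$ and $O(u\ell^2)$ outliers.*

*(b) Two stable supports at distance $k\ge K$ are both critical. Every $i\in T\triangle T'$ that is an outlier for neither satisfies $|\mathbf p(\bar y_i)-\lambda|\le15\varepsilon$.*

*Proof.* (a) Put $h=x^*-x$ and $k^*=|T\setminus T^*|$. Then
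$$
\|h\|^2\ge k^*\theta^2+\|x^*_{T^*\setminus T}\|^2\ge2\theta\sqrt{k^*}\,\|x^*_{T^*\setminus T}\|.
$$
Lemma 1(b) gives $\langle-g,h\rangle\le\frac34\|h\|^2$. On the other hand,
$$
\langle-g,h\rangle=\|Ah\|^2+\langle A^\top\xi,h\rangle\ge\tfrac78\|h\|^2-6\sqrt{2s\ell}\,\|h\|.
$$
This bounds $\|h\|$. By (5), every outlier has $|(Eh)_i|>\varepsilon$. By (4), any set $Z$ of at most $s$ outliers satisfies $|Z|\varepsilon^2\lesssim\delta^2s\ell$. Since $u\ell^2=o(s)$, there are $O(u\ell^2)$ outliers in total.

(b) We have $k\theta^2,k\theta'^2\le\|x-x'\|^2\lesssim s\ell$, so $\delta\theta,\delta\theta'\le\ell^{-6}$. By (7), a non-outlier satisfies
$$
\mathbf p(\bar y_i)\ge\lambda-5\varepsilon\ \ (i\in T),\qquad\mathbf p(\bar y_i)\le\lambda+5\varepsilon\ \ (i\notin T), \tag{8}
$$
and similarly for $T'$.

Each of the sets $T\setminus T'$, $T'\setminus T$ and $(T\cup T')\setminus T^*$ has at least $k$ elements, so each contains a common non-outlier. The first two give $|\lambda-\lambda'|\le10\varepsilon$, and with (8) the last assertion. They also give $\lambda,\lambda'\ge-3\sqrt\ell-5\varepsilon$, because $\mathbf p(\bar y_i)\ge-3\sqrt\ell$ for all $i$. The third gives $\min\{\lambda,\lambda'\}\le3\sqrt\ell+5\varepsilon$. ∎

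**Labels.** Consider a critical support. Round $\lambda$ down to $\lambda_0\in\iota\mathbb Z$, round $\psi(\lambda_0)$ down to $\vartheta\in\iota\mathbb Z$, and put $\Theta=1+\vartheta$. Lemma 1(a) and (7) give
$$
0\le\vartheta\le2\theta,\qquad\theta\le\Theta,\qquad\big||x_i|-\vartheta\big|\le|P_i-\lambda_0|+\iota\quad(i\in T). \tag{9}
$$
Define
$$
V=\{i:|\mathbf p(\bar y_i)-\lambda_0|\le16\varepsilon\},\qquad S_0=T^*\cup\{i:\mathbf p(\bar y_i)\ge\lambda_0-16\varepsilon\}.
$$
The *margin* of $i\in V$ is $w_i:=\operatorname{dist}(y_i,\{0,\lambda_0,-\lambda_0\})$. It satisfies $w_i\le|P_i-\lambda_0|$.

The set $T$ need not consist of the $s$ largest scores. Let $T^\uparrow$ be a support that does, and match $T\setminus T^\uparrow$ with $T^\uparrow\setminus T$. Let $X_0$ consist of all outliers and their partners in this matching. Every other matched pair lies in $V$ and satisfies $P_i\le\lambda\le P_j$ and $|x_i|\le2\Theta$. By (3),
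$$
w_i,w_j\le5\Theta\max\{|E_{ij}|,\delta^2\}.
$$
Call such a pair a *couple* if $|E_{ij}|>\delta^2$. Call any remaining $i\in V\setminus X_0$ with $w_i\le5\Theta\delta^2$ a *single*. Let $X_1$ be the union of the couples and singles, and let $X=X_0\cup X_1$.

The *label* of the support is $(\lambda_0,\vartheta,X_0,X_1,\chi_X)$. There are $n^{O(1)}$ possible pairs $(\lambda_0,\vartheta)$. By construction, $T$ and $T^\uparrow$ agree outside $X$.

**Lemma 6.** *On $\mathcal G$, every critical support satisfies $T\subseteq S_0\cup X_0$ and*
$$
|X_0|\lesssim u\ell^2,\qquad|S_0|\lesssim s\ell,\qquad|V|\Theta^2\lesssim s\ell^2. \tag{10}
$$
*Let $\operatorname{step}(t):=\varsigma(t)\mathbf 1\{\mathbf p(t)>\lambda_0\}$. Then $\chi_i=\operatorname{step}(\bar y_i)$ outside $V\cup X$. For $i\in V\setminus X$, we have $\chi_i=\operatorname{step}(t)$ whenever $|t-y_i|\le1/n$.*

*Proof.* The inclusion and the first formula for $\chi_i$ follow from (8) and the definition of outliers. The second formula holds because $T$ agrees with $T^\uparrow$ on $V\setminus X$, where $w_i>5/n$.

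Put $k^*=|T\setminus T^*|$. By (8), $\mathcal N(\lambda+6\varepsilon)\le k^*+O(u\ell^2)$. Hence (6) gives $|S_0\setminus T^*|\lesssim\ell(k^*+u\ell^2)$. In particular, $|V|\le|S_0|\lesssim s\ell$.

Now $\theta^2k^*\le\|x-x^*\|^2\lesssim s\ell$ and $\theta^2u\ell^2\le s$. Since $|T^*\setminus T|=k^*$, it follows that $\theta^2|V\setminus T|\lesssim s\ell^2$. On $V$ we have $|x_i^*|\lesssim\sqrt\ell$, so
$$
\theta^2|V\cap T|\le2\|x-x^*\|^2+2\|x^*_{V\cap T}\|^2\lesssim s\ell .
$$
Finally, use $\Theta\le1+2\theta$. ∎

#### 4.1.4. Comparison with Independent Margins

Put $\rho=4\ell$. Call a random vector $w\in[0,\infty)^V$ *spread* if its coordinates are independent and $\Pr(w_i\le t)\le\rho t$ for all $t\ge1/n$. Call a set of such vectors *decreasing* if it is closed under lowering coordinates.

**Proposition 1 (Transfer).** *Fix $\xi_0$ and a label. Let $B\subseteq[0,\infty)^V$ be a decreasing Borel set that has probability at most $\eta$ under every spread law. Then the probability over $\zeta$ that $\mathcal G$ holds and some critical support has this label and margins in $B$ is at most*
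$$
e^{O(u\ell^7)}\,\eta^{1-1/\ell}.
$$

*Proof.* We may assume that the label occurs on $\mathcal G$ for some $\zeta$. Restrict all vectors to $S=S_0\cup X_0$, and write $\tilde E=E_{SS}$. By (4) and (10), $\|\tilde E\|\lesssim\delta\ell$. By Lemma 6, the pattern is a fixed function $\chi(y)$. It is a coordinatewise step function on $V\setminus X$ and is constant on the other coordinates.

**(i) Removing the jumps.** Consider any two occurrences $(x,y,T)$ and $(x',y',T')$ of the label on $\mathcal G$, possibly for different $\zeta$. Put $\Delta=y'-y$. Each index of $T\triangle T'$ crosses the score $\lambda_0$, so matched pairs satisfy
$$
0\le P_i-\lambda_0\le|\Delta_i|,\qquad0\le P_j'-\lambda_0\le|\Delta_j|.
$$
If $\chi_i\ne\chi_i'$ for some $i\in T\cap T'$, then $C$ is type-2 and $|\Delta_i|\ge\theta+\theta'\ge\vartheta$. Lemma 1(c) and (9) now give
$$
\|(x'-\vartheta\chi')-(x-\vartheta\chi)\|\le6\|\Delta\|+2\iota\sqrt n .
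$$
By Lemma 5(a) and (10), the left side is also $O(\sqrt s\,\ell)$.

Choose a maximal $\iota\sqrt n$-separated set of occurring vectors $y$. On this set, $y\mapsto x-\vartheta\chi$ is 8-Lipschitz. By Kirszbraun's theorem, it extends to $\mathbb R^S$ with the same constant. Project the extension onto a ball of radius $O(\sqrt s\,\ell)$ containing all occurring values, and call the result $Q$. Every occurrence then satisfies
$$
\|x-Q(y)-\vartheta\chi(y)\|\le16\iota\sqrt n. \tag{11}
$$

**(ii) An exact equation.** By (5), $y+\tilde Ex=c$, where $c=(\bar y+Ex^*+A^\top\zeta/\ell)_S$. Define
$$
F(y):=y+\tilde E\big(Q(y)+\vartheta\chi(y)\big).
$$
With the pattern frozen, this map is a bijection with 2-Lipschitz inverse. So (11) provides a solution $\tilde y$ of the frozen equation with $\|\tilde y-y\|\le n^{-3}$. By Lemma 6, $\chi(\tilde y)=\chi(y)$, and hence $F(\tilde y)=c$.

Let $\tilde B$ be the set of $\tilde y$ for which the vector
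$$
\big((\operatorname{dist}(\tilde y_i,\{0,\pm\lambda_0\})-n^{-3})_+\big)_{i\in V} \tag{12}
$$
lies in $B$. Since $B$ is decreasing, the event in the proposition implies $c\in F(\tilde B)$. Neither $F$ nor $\tilde B$ depends on $\zeta$.

**(iii) Changing variables.** The covariance of $c$ is $\ell^{-2}(I+\tilde E)\succeq\tau^2I$, where $\tau^2=1/(2\ell^2)$. Thus the law of $c$ is a mixture of laws $N(\bar c,\tau^2I)$. Fix $\bar c$.

Let $Q_0$ be the center of the ball in (i), and let $\chi_0$ be the constant part of the pattern. Substitute $y=\bar c-\tilde E(Q_0+\vartheta\chi_0)+\tau\omega$. Then $(F(y)-\bar c)/\tau$ has the form in Lemma 3, with
$$
v=\tilde E(Q-Q_0)/\tau,\qquad M=\tilde E/\tau,\qquad\phi=\vartheta(\chi-\chi_0).
$$
Here $L\lesssim\delta\ell$ and $N\lesssim s\ell$, while $R^2$ and $\|M\|^2R'^2$ are $O(u\ell^6)$. When $\omega$ is standard Gaussian, the vector (12) is spread. Lemma 3 with $p=2\ell$ gives the claim, uniformly in $\bar c$. ∎

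#### 4.1.5. Exclusion of Large Cascades

Fix $V$ and $\Theta\ge1$ with $|V|\lesssim s\ell$ and $|V|\Theta^2\lesssim s\ell^2$. Put $a_0=\Theta^2\delta^2\ell^{10}$.

A *cascade of size $k\le s$* for $w\in[0,\infty)^V$ consists of a vector $d\in\{0,\pm1\}^n$ with $2k$ nonzero entries, a level $a\in\{a_0,2a_0,4a_0,\dots\}$, and a partition $\operatorname{supp}d=Z\cup D\cup D_0$. We require $D\cup D_0\subseteq V$, $|Z|\le k/\ell^2$, $|D|\ge k/2$, and
$$
\max\{w_i,a\}\le16\Theta|(Ed)_i|\ \ (i\in D),\qquad w_i\le a\ \ (i\in D_0). \tag{13}
$$
Thus the indices of $D$ are pushed across the threshold by the change $d$ itself. Call $w$ *bad* if it has a cascade of some size $k\ge K$, or at least $K$ coordinates that are at most $a_0$. The set of bad vectors is decreasing.

**Lemma 7.** *A spread vector is bad with probability at most $e^{-K/4}$.*

*Proof.* The expected number of coordinates at most $a_0$ is at most $|V|\rho a_0\lesssim u\ell^{13}$. By Chernoff's bound, this number reaches $K$ with probability at most $e^{-K}$. It remains to treat cascades of a fixed size $k\ge K$.

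**(i) Sampling the cascade.** Keep each index of $D\cup D_0$ independently with probability $\ell^{-2}$. Call the kept set $R$, and put $\hat d=d_Z+\ell^2d_R$. By the inequalities of Markov and Hoeffding, some outcome satisfies $|R|\le4k/\ell^2$ and
$$
|(E(d-\hat d))_i|\le\ell^3\|E_{i,D\cup D_0}\|\qquad\text{for all }i .
$$
There are $e^{O(k/\ell)}$ possible vectors $\hat d$, and each has $\|\hat d\|^2\le5k\ell^2$. By (13), there are $O(\ell)$ possible levels $a$. Fix $\hat d$ and $a$.

For $i,j\in V$, put $v_i=32\Theta|(E\hat d)_i|$ and $M_{ij}=32\Theta\ell^3|E_{ij}|$. For a set $D\subseteq V$, let $W=\{j\in V\setminus D:w_j\le a\}$ and $r_i=\|M_{i,D\cup W}\|$. A cascade with these data satisfies
$$
\max\{w_i,a\}\le\max\{v_i,r_i\}\qquad(i\in D). \tag{14}
$$

**(ii) A first moment.** Put $H_{ij}=M_{ij}^2/\max\{M_{ij},a\}$. If $r_i\ge a$, then
$$
r_i=\sum_{j\in D\cup W}M_{ij}^2/r_i\le\sum_{j\in D\cup W}H_{ij}.
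$$
Condition on the margins outside $D$ and use independence. With $z=e\rho$, we obtain
$$
\sum_De^{|D|}\Pr\big((14)\big)\le\sum_D\mathbb E\prod_{i\in D}z\Big(v_i+\sum_{j\in D\cup W}H_{ij}\Big). \tag{15}
$$

Expand the product. Each $i\in D$ either is a root, with weight $zv_i$, or points to one index $j\ne i$, with weight $zH_{ij}$. Each distinct target outside $D$ contributes a factor at most $\rho a$. The terms are therefore directed graphs whose weights factor over connected components. Consequently, the right side of (15) is at most the exponential of the total weight of all possible components.

**(iii) Summing components.** Let $\mu^2=\max_j\sum_iM_{ij}^2$. By (4), $\mu^2\lesssim\Theta^2\delta^2\ell^8$. The symmetric matrix $zH$ has row sums, and hence norm, at most
$$
\kappa:=z\mu^2/a\le1/3 .
$$
The total edge weight of the trees directed toward a given vertex is at most $e^{2\kappa}\le2$, by induction on depth. Trees with at least one edge contribute at most $e^{2\kappa}-1\le3\kappa$. There are three kinds of components:

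- Trees rooted in $D$ contribute at most $2z\|v\|_1$.
- Trees rooted outside $D$ have at least one edge, and contribute at most $3\kappa\rho a|V|\le3z^2|V|\mu^2$.
- Cycles with attached trees contribute at most $\sum_{l\ge2}\operatorname{tr}(2zH)^l\le12z^2\|H\|_F^2\le12z^2|V|\mu^2$.

The size bounds and (4) give $z^2|V|\mu^2\lesssim u\ell^{12}$ and $z\|v\|_1\lesssim\ell^4\sqrt{uk}$. Both are $O(k/\ell)$. Hence (14) holds for some $D$ with $|D|\ge k/2$ with probability at most $e^{-k/2+O(k/\ell)}$. Summing over $\hat d$, $a$ and $k\ge K$ proves the lemma. ∎

#### 4.1.6. Global Localization

**Theorem 1 (Stable supports are close).** *There is an absolute constant $n_0$ such that, under Assumptions 1 and 2 with $n\ge n_0$, the following holds with probability at least $1-1/n$. Any two $\delta^2$-stable supports are at distance less than $\delta^2s\log^{14}n$.*

*Proof.* Condition on $\xi_0$, and consider only labels that occur on $\mathcal G$ for some $\zeta$.

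**(i) The set $X_1$ is small.** There are $e^{O(u\ell^3)}$ choices of $(\lambda_0,\vartheta,X_0,\chi_{X_0})$. Fix one, together with a disjoint collection of couples and singles.

Under a spread law, their margin bounds hold with probability at most a product. The product has a factor $5\rho\Theta\delta^2$ for each single, and a factor $5\rho\Theta|E_{ij}|$ for each member of a couple. Every factor is at least $1/n$, so raising it to the power $1-1/\ell$ multiplies it by at most $e$.

Apply Proposition 1. Sum over collections and their $3^{|X_1|}$ patterns, with an additional weight $e^{|X_1|}$. The result is at most
$$
e^{O(u\ell^7)}\exp\!\Big(O\big(\rho\Theta\delta^2|V|+\rho^2\Theta^2\|E_{VV}\|_F^2\big)\Big)=e^{O(u\ell^7)},
$$
by (4) and (10). Thus, on $\mathcal G$ and except with probability $e^{O(u\ell^7)-u\ell^8}$, every critical support has $|X_1|<u\ell^8$.

**(ii) No margin vector is bad.** There are $e^{O(u\ell^9)}$ labels with $|X_1|<u\ell^8$. By Proposition 1 and Lemma 7, the probability that one of them occurs on $\mathcal G$ with bad margins is at most $e^{-K/5}$.

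With probability at least $1-1/n$, the event $\mathcal G$ and the conclusions of (i) and (ii) all hold. Suppose that on this event two stable supports $T,T'$ have distance $k\ge K$. Both are critical by Lemma 5. Order them so that $\Gamma:=\lambda'-\lambda\ge0$, and take $V$, $\Theta$, $w$ from $T$. We construct a cascade for $w$.

**(iii) The difference is mostly jumps.** Put $h=x'-x$ and $\Delta=y'-y=-Eh$. Then $\|\Delta_{T\cup T'}\|\le\delta\|h\|$ and $\sqrt k\max\{\theta,\theta'\}\le\|h\|$.

Match $i\in T\setminus T'$ with $j\in T'\setminus T$. By (7), $P_j\le P_q+2\delta\theta$ and $P'_i\le P'_j+2\delta\theta'$. It follows that
$$
\max\{|P_j'-P_i|,\ P_i-P_q\}\le|\Delta_i|+|\Delta_j|+2\delta(\theta+\theta').
$$
Also, $0\le|x_i|-\theta\le P_i-P_q$. Lemma 1(c) therefore gives $h=\theta d+r$ with $\|r\|\lesssim\delta\|h\|$. Hence $\|h\|\le2\theta\sqrt k$, and
$$
\|(Er)_{T\cup T'}\|\lesssim\delta^2\Theta\sqrt k .
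$$

Let $Z$ consist of the indices of $T\triangle T'$ that lie in $X\cup X'$ or have $|(Er)_i|>a_0/16$. Then $|Z|\lesssim u\ell^8+k\ell^{-20}$, so $|Z|\le k/\ell^2$. By Lemma 5(b), all other indices of $T\triangle T'$ lie in $V$.

**(iv) The jumps form a cascade.** Outside $Z$, a leaving index has $P_i\ge\lambda$ and $P_i'\le\lambda'$. An entering index has $P_j\le\lambda$ and $P'_j\ge\lambda'$. All these indices therefore satisfy $w_i\le|\Delta_i|+\Gamma+\iota$. The entering ones also satisfy $|\Delta_j|\ge\Gamma$.

Let $a$ be the least level with $a\ge4\Gamma$. Split $(T\triangle T')\setminus Z$ into $D=\{i:|\Delta_i|\ge a/8\}$ and its complement $D_0$. Since $w_i\le|\Delta_i|+a/2$, we have $w_i\le a$ on $D_0$. On $D$, we have $|(Er)_i|\le|\Delta_i|/2$, and so
$$
\max\{w_i,a\}\le8|\Delta_i|\le16\Theta|(Ed)_i| .
$$

If $a>a_0$, then $\Gamma>a/8$, and $D$ contains every entering index outside $Z$. If $a=a_0$, then $|D_0|<K$, because $w$ is not bad. In both cases $|D|\ge k/2$. We have obtained a cascade of size $k$, which contradicts (ii). ∎

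**Corollary 1.** *Under the hypotheses of Theorem 1, each of the following holds with probability at least $1-1/n$.*

*(a) Every full-CW point is within distance $\delta^2s\log^{14}n$ of every global minimizer.*

*(b) Every ZCW point is within distance $\delta s\log^{14}n$ of every global minimizer.*

*Proof.* Combine Lemma 2 with Theorem 1. For (b), apply the theorem with $\sqrt\delta$ in place of $\delta$. ∎

Part (b) applies to the ZCW accumulation points obtained in [1]. In the present model, it bounds their overlap with the exact optimum at every signal-to-noise ratio.

### 4.2. Convergence Rate and Complexity

It remains to show that a stable support is found quickly. Let $x^\circ$ be a global minimizer, and write $\operatorname{gap}(x)=f(x)-f(x^\circ)$. We return to general $\sigma$.

**Proposition 2.** *Under Assumptions 1 and 2 with $\delta_{2s}\le1/8$, each iteration of S1 multiplies the gap by at most $1-1/(66s^2)$. The loop always terminates. With probability at least $1-1/n$, the number of iterations is*
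$$
O\big(s^3\log n+s^2\log(2+f(x^0)/\sigma^2)\big). \tag{16}
$$

*Proof.* **(i) Step S1a.** Here $0<\nu\le\theta$. By (2), the decrease is at least $\theta^2/s\ge\nu^2/s$. By Lemma 1(b),
$$
\operatorname{gap}(x)\le2\theta\sqrt s\,\|x^\circ-x\|-\tfrac7{16}\|x^\circ-x\|^2\le4s\theta^2 .
$$

**(ii) Step S1b.** Let $T^+$ be the new support and $x^+=x^{T^+}$. Let $z=\operatorname{proj}_{T^+}(x-\frac45g)$, with least magnitude $\theta_z$ on $T^+$. Define
$$
\mathcal Q(x')=f(x)+\langle g,x'-x\rangle+\tfrac58\|x'-x\|^2,\qquad G=f(x)-\mathcal Q(z).
$$
Moving a point of $\Omega$ onto $T^+$, as in Lemma 1(b), does not increase $\mathcal Q$. Hence $z$ minimizes $\mathcal Q$ on $\Omega$.

Apply this move to $x$, obtaining $x''$. Strong convexity gives $G\ge\frac12\|x''-z\|^2$, so $\theta_z\le\theta+\sqrt{2G}$. Swapping $q$ with the best inactive index shows that $G\ge\theta\nu-\theta^2/4\ge\theta^2/2$. Thus $\theta_z^2\le8G$.

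Lemma 1(b), applied to $z$, gives
$$
\mathcal Q(x')-\mathcal Q(z)\ge\tfrac12\|x'-z\|^2-4s\theta_z^2\qquad(x'\in\Omega).
$$
Use this at $x$ and $x^\circ$, together with
$$
f(x^\circ)\ge\mathcal Q(x^\circ)-\tfrac14\|x^\circ-x\|^2\ge\mathcal Q(x^\circ)-\tfrac12\|x^\circ-z\|^2-\tfrac12\|x-z\|^2 .
$$
We obtain $\operatorname{gap}(x)\le2G+8s\theta_z^2\le66sG$. The contraction follows from
$$
f(x^+)\le f(z)\le f(x)-G-\tfrac1{16}\|z-x\|^2. \tag{17}
$$

**(iii) Termination.** Let $\nu_0$ be the least positive value of $\nu$ over all supports. If there is none, every support is stable. Suppose that $\operatorname{gap}(x)<\nu_0^2/(49s)$. By (i), S1a can no longer occur.

After a step S1b, (17) and strong convexity on $C_{T^+}$ give $\|x^+-x\|\le5.6\sqrt{\operatorname{gap}(x)}$. By (4), applied with $\delta_{2s}$, each entry of $x-\frac45g(x)=\frac15x+\frac45y$ changes by at most $2\sqrt{\operatorname{gap}(x)}$. The choice of $T^+$ therefore implies
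$$
\nu^+\le\theta^+/4+5\sqrt{\operatorname{gap}(x)} .
$$
Another step S1b would require $\nu^+>\theta^+$. It would give $0<\nu^+\le7\sqrt{\operatorname{gap}(x)}<\nu_0$, which is impossible. So the loop stops.

Finally, fix $T$ and $j\notin T$, and condition on the projection of $\xi$ onto the span of $A_T$. This fixes $x^T$ and $P_q$, while $y_j$ remains Gaussian with variance at least $7\sigma^2/8$. Hence $\Pr(|P_j-P_q|\le t\sigma)\le2t$. A union bound gives $\nu_0\ge\sigma n^{-s-3}$ with probability at least $1-1/n$, which proves (16). ∎

**Theorem 2 (Exact global optimization).** *Let Assumptions 1 and 2 hold with $n\ge n_0$ and $\delta_{2s}\le1/8$. With probability at least $1-2/n$, Algorithm 1 returns a global minimizer of (1), and the number of subproblems it solves is at most (16) plus*
$$
\exp\big(2\delta^2s\log^{15}n\big).
$$

*Proof.* Since $1/s\le\delta^2$, the support produced by S1 is $\delta^2$-stable. By Lemma 2 and Theorem 1, the reservoir contains an optimal support. It has at most $(1+s(n-s))^K\le n^{2K}$ members. Proposition 2 bounds the remaining work. ∎

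**Remark 1 (Standard designs).** Normalized Bernoulli matrices and randomly subsampled Hadamard matrices have $\delta_{2s}^2\le(s/m)\operatorname{polylog}n$ with high probability, once $m\ge s\operatorname{polylog}n$ [19]. Their reservoirs thus have size $\exp((1+s^2/m)\operatorname{polylog}n)$.

**Remark 2 (Role of the response model).** Assumption 1 alone does not make (1) easy. Take the capped simplex $C=\{x\in[0,1]^n:\sum_ix_i=s\}$, so that $\Omega$ consists of the indicators of supports. Let $b=0$ and $E=-\eta J$, where $J$ is the adjacency matrix of a graph. Then (1) is the densest $s$-subgraph problem, however small $\eta>0$ is.

## 5. Sharpness Examples

One family of designs attains both radii of Corollary 1, up to logarithms.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $s$ be even, $n=m=2s$, $\delta\le1/10$ and $\delta^2s\ge\log^3n$, and let $C$ be the capped simplex of Remark 2. There are $A$ and $x^*$ satisfying Assumptions 1 and 2, with $\sigma=1$, such that with probability tending to one as $s\to\infty$:*

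*(a) some full-CW point is at distance at least $c\delta^2s$ from the global minimizer;*

*(b) some ZCW point is at distance at least $c\delta s$ from the global minimizer.*

*Proof.* Partition $[n]$ into pairs $\{i,i'\}$. Let $E_{ii'}=-\delta$, with all other entries zero, and put $A=(I+E)^{1/2}$. Let $x^*$ be the indicator of $s/2$ pairs. The global minimizer is almost surely unique.

Write $t=A^\top b$. The pairs $(t_i,t_{i'})$ are independent Gaussians with unit variances, correlation $-\delta$, and common mean $0$ or $1-\delta$. The scores are $P_i=t_i+\delta\mathbf 1\{i'\in T\}$. By (2), exchanging $i$ for $j$ changes $f$ by
$$
P_i-P_j+\delta\mathbf 1\{j=i'\}. \tag{18}
$$

Call $i$ *lone* if $t_{i'}<-1$. Call a pair *$\lambda$-bistable* if both of its values lie in $(\lambda-2\delta/3,\lambda-\delta/3)$. Chernoff bounds on a grid give an absolute $c_1\in(0,1]$ such that, with probability tending to one, the following hold for all $\lambda\in[-\frac12,\frac32]$:

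- At least $c_1\delta^2s$ pairs are $\lambda$-bistable.
- Each of $(\lambda-\delta/3,\lambda)$ and $(\lambda,\lambda+\delta/3)$ contains at least $c_1\delta s$ lone values.
- The interval $(\lambda,\lambda+\ell^2/s)$ contains a lone value, and $O(\ell^2)$ values in total.

**(a)** Put
$$
T(\lambda)=\{i:t_i>\lambda\}\cup\{i:t_i+\delta>\lambda,\ t_{i'}>\lambda\}.
$$
For this set, active scores exceed $\lambda$ and inactive scores do not. This remains true after adding any $\lambda$-bistable pairs.

With probability tending to one, $|T(0)|>s$ and $|T(1)|<0.8s$. The size $|T(\lambda)|$ is nonincreasing in $\lambda$. It changes only at the values $t_i$ and $t_i+\delta$, by at most two, and it changes by exactly one at a lone value in the range considered. We can therefore adjust parity and choose $\lambda$ with
$$
s-|T(\lambda)|=2r,\qquad r=c_1\delta^2s/3+O(\ell^2),\qquad r\in\mathbb N .
$$
Add either of two disjoint collections of $r$ bistable pairs. By (18), both resulting supports are full-CW. They are at distance $2r$, so one is at distance at least $r$ from the optimum.

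**(b)** Start from one of these supports. In an unused bistable pair, activate the member $q$ with $t_q\ge t_{q'}$. For $0\le l\le c_1\delta s-1$, remove $l+1$ lone indices with values in $(\lambda,\lambda+\delta/3)$. Then add $l$ lone indices with values in $(\lambda-\delta/3,\lambda)$.

The result has size $s$. Its unique least active score is $P_q<\lambda-\delta/3$, and its unique largest inactive score is $P_{q'}>\lambda+\delta/3$. The ZCW condition therefore tests only $(q,q')$, for which (18) equals $t_q-t_{q'}\ge0$. All these supports are ZCW. The extreme choices of $l$ give two of them at distance $\lfloor c_1\delta s\rfloor-1$, and the triangle inequality finishes the proof. ∎

## 6. Summary and Conclusion

For least squares over a sparse symmetric set, with a feasible signal, Gaussian noise and unit columns, the restricted isometry constant alone controls how far stationary supports lie from the optimum. For $\delta\ge s^{-1/2}$ and up to logarithms, the worst-case distance is $\delta s$ for ZCW points and $\delta^2s$ for full-CW points. The second bound yields an algorithm that is exact with high probability and whose exponential cost depends on $\delta^2s$ rather than $s$.

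Two questions remain open here. One is whether the quasi-polynomial bound at $\delta=s^{-1/2}$ can be made polynomial. The other is whether the law extends to losses such as the logistic loss, where the noise is not an additive Gaussian vector.
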